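# Risk aversion and exploration in multi-armed bandit problems with log-concave payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study geometrically discounted Bayesian bandits with independent arms whose payoffs belong to one natural exponential family with a log-concave density, for instance Gaussian payoffs with a common known variance. Under any common prior, if a decision-maker prefers the less sampled of two arms, then so does every less risk averse decision-maker. As a result, the less risk averse one has tried at least as many arms at every date. The comparison of two arms extends to beliefs ordered by relative log-concavity. For Gaussian payoffs and regular priors, this order is also necessary if the comparison is to hold after all samples of equal size. The comparison can fail when the payoff density is not log-concave.

## 1 Introduction

A decision-maker faces several arms, all of unknown quality. At each date she pulls one of them, receives a payoff $G_t$ and learns from it. She maximizes $\mathbb E[\sum_{t\ge0}\rho^tU(G_t)]$, where $U$ is her utility function. We ask whether she explores less when $U$ becomes more concave. We show that she does when the payoffs of all arms belong to one natural exponential family with a log-concave density: greater risk aversion never moves her choice from a better known arm to a less known one. Priors need not be conjugate, the discount factor is arbitrary, and utilities need only be strictly increasing and integrable.

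Chancelier, De Lara and de Palma [2] settled the case of one random arm and one certain arm. They proved that risk aversion lowers the certainty equivalent of the Gittins index, and hence favors the certain arm. They set aside the case of two random arms [2, footnote 3]. There both certainty equivalents fall, and two forces compete. The less known arm is riskier. But it also gives more information, which helps to avoid bad payoffs later, and a more risk averse decision-maker may value this protection more. Keller, Novák and Willems [11] showed, in a continuous-time model with lump-sum payoffs, that the second force can win.

The one-period comparison is classical. It rests on the single crossing of two distribution functions (Hammond [8], Diamond and Stiglitz [4], Jewitt [9]; see Pease and Whitmeyer [13] for a recent account). In a bandit problem the lottery attached to an arm depends on an optimal stopping rule, which itself varies with the belief and with the utility. The one-period results therefore do not apply.

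Two other lines of work are close to ours. Gittins and Wang [7], Yao [16] and Yu [17] show, for conjugate and some nonconjugate priors, that at a fixed prior mean the less known arm has the larger index. Yu orders priors by the relative log-concavity of Whitt [15], as we do. These papers keep preferences fixed. Ekström and Wang [5] and Bayraktar and Wang [1] show that posteriors concentrate along the level curves of a posterior probability or expectation. Our main step is a concentration result along the level sets of the Gittins index, for the posterior weighted by the optimal discounted playing time. We know of no earlier result that compares, for general utilities, optimal choices between two arms that are both being learned.

Take a worker who learns on the job how well each occupation suits her, as in Miller [12]. No occupation is safe. If the only alternative were a certain wage, risk aversion would make her quit sooner, by [2]. In our model, where the alternative is an untried occupation, it makes her stay at least as long, whatever wages she observes. This agrees with the lower mobility of risk averse workers reported by van Huizen and Alessie [14].

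Section 2 states and proves the main result, Theorem 1. Section 3 derives its consequences for optimal strategies (Proposition 8). Section 4 examines the assumptions on beliefs (Proposition 9) and on payoffs (Proposition 10).

## 2 Comparison of the indexes of two random arms

Let $f$ be a log-concave probability density on $\mathbb R$. Let $\Theta$ be an open interval on which $\psi(\theta)=\log\int e^{\theta x}f(x)\,dx$ is finite. The function $\psi$ is strictly convex. An arm of *quality* $\theta\in\Theta$ yields independent payoffs $X_1,X_2,\dots$ with density
$$f_\theta(x)=e^{\theta x-\psi(\theta)}f(x).$$
Examples are Gaussian payoffs with known variance, exponential payoffs, and gamma payoffs with known shape at least one. A *belief* is a probability $\pi$ on $\Theta$. For a measure $\sigma$ and a function $a$, we write $\sigma(a)=\int a\,d\sigma$, and $a\sigma$ is the measure with density $a$. The letter $\theta$ also denotes the identity function.

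A *utility* is a strictly increasing function $U$ of the payoff. We assume that $\mathbb E_\theta|U(X_1)|$ is finite on $\Theta$ and integrable under the beliefs considered. Then $g(\theta)=\mathbb E_\theta U(X_1)$ is continuous and strictly increasing.

Fix $\rho\in(0,1)$. For a stopping time $1\le\tau\le\infty$ of the payoff sequence, put
$$w_\tau(\theta)=\mathbb E_\theta\sum_{t=0}^{\tau-1}\rho^t\in\Big[1,\frac1{1-\rho}\Big].$$
The Gittins index of an arm with belief $\pi$ is
$$\mu(\pi)=\sup_\tau\frac{\pi(g\,w_\tau)}{\pi(w_\tau)}.\tag{1}$$
With finitely many independent arms, it is optimal always to pull an arm of largest index [6].

Decision-maker $M$ is *more risk averse* than decision-maker $L$ if $U^M=\varphi\circ U^L$ with $\varphi$ concave and increasing. We write $g^M,\mu^M$ and $g^L,\mu^L$ for their rewards and indexes.

A belief $\pi_B$ is *better known* than $\pi_A$ if $\pi_B=e^q\pi_A$ for a concave function $q:\Theta\to\mathbb R$. Suppose that two arms with the same prior have been pulled $n_A\le n_B$ times, with total payoffs $s_A$ and $s_B$. Their posteriors satisfy this definition with
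$$q=(s_B-s_A)\theta-(n_B-n_A)\psi+\text{constant}.$$
So the more sampled arm is better known, whatever the prior and the payoffs. Of two normal beliefs, the one with the smaller variance is better known, whatever the means.

**Theorem 1** *Let $f$ be log-concave, let $\pi_B$ be better known than $\pi_A$, and let $M$ be more risk averse than $L$. Then*
$$\mu^M(\pi_A)\ge\mu^M(\pi_B)\quad\Longrightarrow\quad\mu^L(\pi_A)\ge\mu^L(\pi_B),\tag{2}$$
*and the same implication holds with both inequalities strict.*

The proof occupies the rest of this section. In Sections 2.1 and 2.2 we assume that $f>0$ on $\mathbb R$, so that $f$ is continuous, and that the quality takes finitely many values $\theta_1<\dots<\theta_k$ with $k\ge2$. Both restrictions are removed in Section 2.3.

### 2.1 A stopping problem for signed measures

For a signed measure $\sigma$ on $\{\theta_1,\dots,\theta_k\}$, set
$$Q(\sigma)=\sup_\tau\sigma(w_\tau).$$
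The function $Q$ is convex, continuous and positively homogeneous. Since $w_\tau\ge1$,
$$Q(\sigma')-Q(\sigma)\ge(\sigma'-\sigma)(1)\qquad\text{when }\sigma'\ge\sigma.\tag{3}$$
By (1), $Q((g-c)\pi)$ has the sign of $\mu(\pi)-c$.

Let $\mathcal D$ be the set of signed measures that have masses of both signs, with every negative mass to the left of every positive mass. Zero masses are allowed. Put $S_t=X_1+\dots+X_t$.

**Lemma 2** *For $\sigma\in\mathcal D$ there is a number $\beta(\sigma)$ such that $Q(e^{x\theta}\sigma)$ has the sign of $x-\beta(\sigma)$. With $b_t=\beta(e^{-t\psi}\sigma)$, we have $Q(\sigma)=\sigma(w_\sigma)$, where*
$$w_\sigma(\theta)=\sum_{T\ge0}\rho^T\,\mathbb P_\theta(S_t>b_t\text{ for }1\le t\le T).\tag{4}$$
*The maps $\beta$ and $\sigma\mapsto w_\sigma$ are continuous on $\mathcal D$. On the interior of $\mathcal D$, the function $Q$ is $C^1$ with gradient $w_\sigma$.*

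**Proof.** Choose $\theta^\circ$ strictly between the negative and the positive masses. Every nonzero mass of $e^{x(\theta-\theta^\circ)}\sigma$ increases strictly with $x$. By (3), $Q(e^{x(\theta-\theta^\circ)}\sigma)$ increases strictly from $-\infty$ to $+\infty$. This defines $\beta$, whose continuity follows from that of $Q$.

If the $X_t$ are drawn from $f$, then
$$\sigma(w_\tau)=\mathbb E\sum_{t<\tau}\rho^t\sigma(e^{S_t\theta-t\psi}).$$
The value of continuing at date $t$ is thus $\rho^tQ(e^{S_t\theta-t\psi}\sigma)$, which has the sign of $S_t-b_t$. The rewards are absolutely summable in expectation, so it is optimal to stop at the first $t\ge1$ where this value is nonpositive [3]. This gives (4).

The $S_t$ have no atoms, so $w_\sigma$ is continuous in $\sigma$ by dominated convergence. Finally, $w_\sigma$ is a subgradient of $Q$ at $\sigma$, and a convex function with a continuous selection of subgradients on an open set is $C^1$ there. □

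Call $\sigma\in\mathcal D$ *balanced* if $Q(\sigma)=0$. For $\sigma\in\mathcal D$ and real $t$, define
$$\bar\sigma=w_\sigma\sigma,\qquad \sigma^*=e^{\beta(\sigma)\theta}\sigma,\qquad \sigma_t=(e^{-t\psi}\sigma)^*=e^{b_t\theta-t\psi}\sigma .$$
We write $\bar\sigma_t$ for $w_{\sigma_t}\sigma_t$. The measures $\sigma^*$ and $\sigma_t$ are balanced, and $(\sigma_s)_t=\sigma_{s+t}$. The thresholds of $\sigma_t$ are $(b_{t+s}-b_t)_{s\ge1}$.

If $\sigma$ is balanced, then $\bar\sigma(1)=0$ and $\bar\sigma(\theta)=\bar\sigma(\theta-\theta^\circ)>0$. By the implicit function theorem, $\beta$ is therefore $C^1$ on the interior of $\mathcal D$.

For $1\le j<k$, let $\mathcal D_j$ be the open set of measures that are strictly negative at $\theta_1,\dots,\theta_j$ and strictly positive at $\theta_{j+1},\dots,\theta_k$.

**Lemma 3** *The map $\sigma\mapsto\bar\sigma$ is $C^1$ on $\mathcal D_j$. For $\sigma\in\mathcal D_j$ there are numbers $\kappa_t\ge0$, with $\sum_{t\ge1}\kappa_t|\bar\sigma_t|(1)<\infty$, such that for all functions $a$ and $p$,*
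$$D(a,p):=\frac{d}{d\varepsilon}\,\overline{e^{\varepsilon p}\sigma}\,(a)\Big|_{\varepsilon=0}=\bar\sigma(ap)+\sum_{t\ge1}\kappa_t\,\bar\sigma_t(a)\,\frac{\bar\sigma_t(p)}{\bar\sigma_t(\theta)}.\tag{5}$$

**Proof.** Replace $\sigma$ by $e^{\varepsilon p}\sigma$ in the identity $Q(e^{b_t\theta-t\psi}\sigma)=0$ and differentiate. This gives
$$\frac{db_t}{d\varepsilon}=-\frac{\bar\sigma_t(p)}{\bar\sigma_t(\theta)}.$$
The positive and negative parts of $\bar\sigma_t$ have equal mass. So this derivative is at most $(\max p-\min p)/(\theta_{j+1}-\theta_j)$ in absolute value, uniformly in $t$ and $\sigma$.

Define
$$H_1(x,y)=f(y-x),\qquad H_{t+1}(x,y)=\int_{b_t}^\infty H_t(x,z)f(y-z)\,dz.$$
The $T$-th probability in (4) is $C^1$ in $(b_1,\dots,b_T)$. Its derivative in $b_t$ is
$$-e^{b_t\theta-t\psi(\theta)}H_t(0,b_t)\;\mathbb P_\theta(S_s>b_{t+s}-b_t\text{ for }1\le s\le T-t).$$
The factor $e^{b_t\theta-t\psi(\theta)}H_t(0,b_t)$ is at most the density of $S_t$ at $b_t$, hence at most $\sup f_\theta<\infty$. The derivative in $\varepsilon$ of the $T$-th term of (4) is thus uniformly $O(T\rho^T)$, and we may differentiate term by term. Summing over $T\ge t$ gives
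$$\frac{\partial w_\sigma}{\partial b_t}\,\sigma=-\kappa_t\bar\sigma_t,\qquad \kappa_t=\rho^tH_t(0,b_t).$$
Formula (5) follows, and the same bound gives $\kappa_t|\bar\sigma_t|(1)=O(\rho^t)$. □

The first term in (5) is the effect of the change of measure under a fixed stopping rule. The series is the effect of adjusting the rule. We shall control it by the next lemma, which is where log-concavity matters.

A kernel $H\ge0$ is TP$_2$ if $H(x,y)H(x',y')\ge H(x,y')H(x',y)$ for $x<x'$ and $y<y'$. We use three facts from Karlin [10].

- The kernel $f(y-x)$ is TP$_2$ when $f$ is log-concave.
- A composition of TP$_2$ kernels against a positive measure is TP$_2$.
- A family of probability densities that is TP$_2$ in the parameter and the variable is stochastically increasing in the parameter.

**Lemma 4** *For $\sigma\in\mathcal D_j$ there is a strictly increasing function $v$ such that $D(a,\theta)=\bar\sigma(av)$ for all $a$.*

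**Proof.** Multiplying $\sigma$ by $e^{x\theta}$ lowers every threshold by $x$. Hence $\overline{e^{x\theta}\sigma}=\big(\sum_T\rho^TW_T(x,\cdot)\big)\sigma$, where $W_0=e^{x\theta}$ and, for $T\ge1$,
$$W_T(x,\theta)=e^{x\theta}\,\mathbb P_\theta(x+S_t>b_t,\ 1\le t\le T)=e^{-T\psi(\theta)}\int_{b_T}^\infty e^{\theta y}H_T(x,y)\,dy>0.$$
The kernels $H_T$ and $W_T$ are TP$_2$. Moreover,
$$\frac{W_T(x,\theta)}{W_{T-1}(x,\theta)}=\frac{\int_{b_T}^\infty e^{\theta y}H_T(x,y)\,dy}{\int_{\mathbb R}e^{\theta y}H_T(x,y)\,dy}$$
is nondecreasing in $x$ and in $\theta$, by the third fact.

It follows that $v_T(\theta)=\partial_x\log W_T(0,\theta)$ is nondecreasing in $\theta$ and in $T$. It also follows that the probabilities $\omega_T(\theta)=\rho^TW_T(0,\theta)/w_\sigma(\theta)$ on $T\ge0$ increase stochastically with $\theta$. The required identity holds with $v=\sum_T\omega_Tv_T$. For $\theta<\theta'$,
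$$v(\theta')\ge\sum_T\omega_T(\theta)v_T(\theta')>v(\theta).$$
The last inequality is strict because $v_0(\theta)=\theta$. □

### 2.2 Concentration along the level sets of the index

For a balanced $\sigma\in\mathcal D_j$, let
$$Z_\sigma(y)=\frac{\bar\sigma(\theta>y)}{\bar\sigma(\theta>\theta_j)}.$$
This step function is positive on $[\theta_1,\theta_k)$ and zero elsewhere. It rises to the value $1$ on $[\theta_j,\theta_{j+1})$ and then falls. Define the $k-2$ numbers
$$R_i(\sigma)=Z_\sigma(\theta_i)\quad(1\le i<j),\qquad R_i(\sigma)=\frac{Z_\sigma(\theta_i)}{Z_\sigma(\theta_{i-1})}\quad(j<i<k).$$
Write $\sigma'\preceq\sigma$ if $R_i(\sigma')\le R_i(\sigma)$ for all these $i$. This relation is transitive, and it implies that
$$Z_{\sigma'}\le Z_\sigma\ \text{ on }\mathbb R,\qquad Z_{\sigma'}/Z_\sigma\ \text{ is nonincreasing on }[\theta_j,\theta_k).\tag{6}$$

The next lemma is the heart of the proof. If the measures met later along the stopping boundary are more concentrated than the present one, then a small concave reweighting concentrates the present one.

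**Lemma 5** *Let $\sigma\in\mathcal D_j$ be balanced, with $\sigma_t\preceq\sigma$ for all integers $t\ge1$. Let $q$ be concave and not affine on $\{\theta_1,\dots,\theta_k\}$. Then, for every $i$,*
$$\frac d{d\varepsilon}\log R_i\big((e^{\varepsilon q}\sigma)^*\big)\Big|_{\varepsilon=0}<0 .$$

**Proof.** Scale $\sigma$ so that $\bar\sigma(\theta>\theta_j)=1$. Adding a multiple of $\theta$ to $q$ does not change $(e^{\varepsilon q}\sigma)^*$, so we may assume $\bar\sigma(q)=0$. Then $\beta(e^{\varepsilon q}\sigma)=o(\varepsilon)$. For integers $t\ge0$, put
$$Z_t=Z_{\sigma_t},\qquad I_t(y)=\int_y^\infty Z_t,\qquad F_t(y)=\frac{I_t(y)}{I_t(\theta_1)}=\frac{\bar\sigma_t((\theta-y)^+)}{\bar\sigma_t(\theta)}.$$
Abbreviate $Z=Z_0$ and $I=I_0$. For $t\ge1$, put $\gamma_t=\kappa_t\bar\sigma_t(\theta>\theta_j)\ge0$. These numbers are summable.

Fix $i$ and let $s=\theta_i$. Let $s'=\theta_j$ if $i<j$, and $s'=\theta_{i-1}$ if $i>j$. Then $R_i(\sigma)=Z(s)/Z(s')$, and the derivative in the statement is $-D(a,q)$ with
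$$a=\frac{\mathbf 1_{\theta>s'}}{Z(s')}-\frac{\mathbf 1_{\theta>s}}{Z(s)}.$$

*Reduction to one kink.* The functions $q_y=F_0(y)\theta-(\theta-y)^+$ satisfy $\bar\sigma(q_y)=0$. By concavity, $q$ is an affine function plus a nonzero nonnegative combination of $q_{\theta_2},\dots,q_{\theta_{k-1}}$. The affine part is constant, because $\bar\sigma(q)=0<\bar\sigma(\theta)$. Also $D(a,1)=\bar\sigma(a)=0$. It therefore suffices to prove that $D(a,q_y)>0$ for $\theta_1<y<\theta_k$.

Define
$$\xi(y)=-\bar\sigma(a\mathbf 1_{\theta>y})=\frac{Z(y\vee s)}{Z(s)}-\frac{Z(y\vee s')}{Z(s')},\qquad K(y)=\int_y^\infty\xi=-\bar\sigma\big(a(\theta-y)^+\big),$$
and
$$c_t=\kappa_t\bar\sigma_t(a)=\gamma_t\Big(\frac{Z_t(s')}{Z(s')}-\frac{Z_t(s)}{Z(s)}\Big).$$
By (6), $0\le c_t\le\gamma_t$.

Whether $i<j$ or $i>j$, the measure $a\bar\sigma$ is nonzero, has total mass zero, and has all its positive masses to the left of its negative masses. Lemma 4 thus gives $D(a,\theta)<0$. Since $\bar\sigma(a\theta)=-K(\theta_1)$, this means that
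$$\Delta_i:=K(\theta_1)-\sum_{t\ge1}c_t>0.\tag{7}$$
Formula (5) now reads
$$D(a,q_y)=K(y)-\Delta_iF_0(y)-\sum_{t\ge1}c_tF_t(y).\tag{8}$$

*The case $i>j$.* Here $\xi$ is a positive multiple of $Z\mathbf 1_{[s,\theta_k)}$. By (6), $\xi/Z_t$ is nondecreasing on $[\theta_1,\theta_k)$. Hence $K(y)/K(\theta_1)\ge F_t(y)$ for all $t\ge0$. For $t=0$ the inequality is strict, since $K(y)/K(\theta_1)=\min\{1,I(y)/I(s)\}$ and $s>\theta_1$. With (7) and (8), this gives $D(a,q_y)>0$.

*The case $i<j$.* Here $\xi=0$ to the left of $\theta_{i+1}$. For $\theta_1<y\le\theta_{i+1}$ we thus have $K(y)=K(\theta_1)$, and
$$D(a,q_y)\ge\Delta_i(1-F_0(y))>0.$$
It remains to show that $\Gamma(y)=D(a,q_y)/I(y)$ is nondecreasing on $[\theta_{i+1},\theta_k)$.

Put $J(y)=\int_y^\infty Z(z\vee\theta_j)\,dz$. For $y\ge s$ we have $K(y)=I(y)/Z(s)-J(y)$, so
$$\Gamma(y)=\text{constant}-\frac{J(y)}{I(y)}-\sum_{t\ge1}c_t\frac{F_t(y)}{I(y)}.$$
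On $[\theta_j,\theta_k)$ we have $J=I$, and $I_t/I$ is nonincreasing by (6). So $\Gamma$ is nondecreasing there.

Now let $\theta_l<y<\theta_{l+1}$ with $i<l<j$. Then $J'=-1$ and $I'=-Z$. Using $I_t\le I$, $Z_t\le Z$ and $F_t\le1$, we get
$$I^2\Big(\frac{F_t}{I}\Big)'=\frac{I_tZ-Z_tI}{I_t(\theta_1)}\le F_t\,(Z-Z_t)\le Z-Z_t .$$
The series for $\Gamma$ can be differentiated termwise, since $|F_t'|\le1/(\theta_{j+1}-\theta_j)$. As $0\le c_t\le\gamma_t$,
$$I^2\,\Gamma'\ge I-JZ-\sum_{t\ge1}\gamma_t(Z-Z_t)=Z\Big[\frac IZ-J-\sum_{t\ge1}\gamma_t\Big(1-\frac{Z_t}Z\Big)\Big].$$
At the point $y$, we have $Z(y)=Z(\theta_l)$ and $Z_t(y)=Z_t(\theta_l)$. So $I/Z-J$ is the number $K(\theta_1)$ formed with $l$ in place of $i$, and the terms of the sum are the corresponding $c_t$. The bracket is exactly $\Delta_l$, which is positive by (7). Since $\Gamma$ is continuous, it is nondecreasing on $[\theta_{i+1},\theta_k)$. □

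We now remove the hypothesis of Lemma 5, by working backwards from infinite sample size.

**Proposition 6** *If $\sigma\in\mathcal D_j$ is balanced and $q$ is concave, then $(e^q\sigma)^*\preceq\sigma$.*

**Proof.** We may assume that $k\ge3$ and that $q$ is not affine on the $\theta_i$.

We first show that $\sigma_{n+1}\preceq\sigma_n$ for all large real $n$. Let $\chi=\ell-\psi$, where $\ell$ is the affine function equal to $\psi$ at $\theta_j$ and $\theta_{j+1}$. Then $\chi$ is strictly concave, and it is negative at the other $\theta_i$. The measure $\sigma_n$ is a positive multiple of $(e^{n\chi}\sigma)^*$.

As $n\to\infty$, $e^{n\chi}\sigma$ tends to the restriction of $\sigma$ to $\{\theta_j,\theta_{j+1}\}$, which lies in $\mathcal D$. By the continuity of $\beta$ and $w$, the measure $\bar\sigma_n$ is a positive multiple of $e^{n\chi}(\zeta+o(1))$, for a measure $\zeta$ with no zero mass. On each side of the sign change, a tail sum is thus asymptotic to its innermost term. This gives $R_i(\sigma_n)\sim C_ie^{-n\delta_i}$ with $C_i>0$ and
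$$\delta_i=-\chi(\theta_i)>0\quad(i<j),\qquad\delta_i=\chi(\theta_i)-\chi(\theta_{i+1})>0\quad(i>j).$$
The claim follows.

Let $n_0$ be the infimum of the real $n$ such that $\sigma_{n'+1}\preceq\sigma_{n'}$ for all $n'\ge n$, and suppose that $n_0>-\infty$. By continuity and transitivity, $\sigma_n$ satisfies the hypothesis of Lemma 5 for every $n\ge n_0$. That lemma, applied to the concave function $-\psi$, shows that each $R_i(\sigma_n)$ is strictly decreasing on $[n_0,\infty)$. In particular $R_i(\sigma_{n_0+1})<R_i(\sigma_{n_0})$ for all $i$. These finitely many strict inequalities persist near $n_0$, which contradicts its definition. So $n_0=-\infty$.

Every balanced measure in $\mathcal D_j$ therefore satisfies the hypothesis of Lemma 5. Applying that lemma along the path $(e^{\lambda q}\sigma)^*$, $0\le\lambda\le1$, completes the proof. □

We return to beliefs. Let $\pi$ charge every $\theta_i$, and let $g$ be any strictly increasing function on these points. The measure $\sigma=(g-\mu(\pi))\pi$ is balanced and lies in the interior of $\mathcal D$. Define the *occupation law*
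$$\nu=\frac{w_\sigma\,\pi}{\pi(w_\sigma)}.$$
It weights each quality by the discounted time for which it is played, and $\nu(g)=\mu(\pi)$.

**Proposition 7** *Let $\pi_A$ and $\pi_B$ charge every $\theta_i$, with $\pi_B$ better known than $\pi_A$ and $\mu(\pi_A)=\mu(\pi_B)$. Then their occupation laws satisfy $\nu_B(\Phi\circ g)\ge\nu_A(\Phi\circ g)$ for every concave $\Phi$.*

**Proof.** Let $h=g-\mu(\pi_A)$, and suppose first that $h$ vanishes at no $\theta_i$. The measures $h\pi_A$ and $h\pi_B=e^qh\pi_A$ are balanced and lie in the same $\mathcal D_j$. Proposition 6 gives $Z_{h\pi_B}\le Z_{h\pi_A}$.

For each arm, put $m=\nu(h^+)=\nu(h^-)$ and define the probabilities $P^\pm=h^\pm\nu/m$. The function $Z(y)$ equals $P^-(\theta\le y)$ for $y\le\theta_j$, and $P^+(\theta>y)$ for $y\ge\theta_j$. So $|h|$ is stochastically smaller under $P_B^\pm$ than under $P_A^\pm$. Now, for $c\ge0$,
$$\frac1m=P^+\Big(\frac1{|h|}\Big)+P^-\Big(\frac1{|h|}\Big),\qquad \nu\big((\pm h-c)^+\big)=m\,P^\pm\Big(\Big(1-\frac c{|h|}\Big)^+\Big).$$
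The first identity gives $m_B\le m_A$. The second then gives $\nu_B((\pm h-c)^+)\le\nu_A((\pm h-c)^+)$. On the finite range of $h$, a convex function is an affine function plus a nonnegative combination of these functions. Since $\nu_A(h)=\nu_B(h)=0$, the result follows.

If $h$ has a zero, replace $\pi_A$ by the belief proportional to $e^{\varepsilon\theta}\pi_A$, with $\varepsilon>0$. By Lemma 2 its index is strictly larger, and for small $\varepsilon$ it is not a value of $g$. Replace $\pi_B$ by the belief proportional to $e^{x\theta}\pi_B$ that has this same index. As $\varepsilon\to0$, we have $x\to0$ and the occupation laws converge, by the continuity of $\beta$ and $w$. □

### 2.3 Proof of Theorem 1

*Step 1: $g^M$ is a concave function of $g^L$.* This is a standard sign change argument [9, 10]. Take $\theta<\theta'<\theta''$, and $\alpha\in(0,1)$ with $g^L(\theta')=\alpha g^L(\theta)+(1-\alpha)g^L(\theta'')$. Put
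$$\delta=\alpha f_\theta+(1-\alpha)f_{\theta''}-f_{\theta'}.$$
Then $\int\delta=\int U^L\delta=0$, which forces at least two sign changes. Since $\delta/f_{\theta'}$ is strictly convex, there are exactly two, at points $x_1<x_2$, and $\delta$ is negative between them.

Let $\ell$ be the affine function equal to $\varphi$ at $U^L(x_1)$ and $U^L(x_2)$. By concavity, $((\varphi-\ell)\circ U^L)\,\delta\le0$. Hence $\int U^M\delta\le0$, which is the required inequality.

*Step 2: finite support and $f>0$.* In this step $g^L$ and $g^M$ may be any strictly increasing functions on the support, with $g^M$ a concave function of $g^L$. We follow the compensation idea of Diamond and Stiglitz [4].

For $0\le\lambda\le1$, put $g_\lambda=(1-\lambda)g^L+\lambda g^M$ and $\dot g=g^M-g^L$. If $g^M$ has slope $r$ against $g^L$ between two consecutive points, then $\dot g$ has slope $(r-1)/(1-\lambda+\lambda r)$ against $g_\lambda$. This expression increases with $r>0$. So $\dot g$ is a concave function of $g_\lambda$.

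Let $\mu_\lambda$ be the index for the reward $g_\lambda$, and set
$$m_\lambda=\mu_\lambda(\pi_A),\qquad x_\lambda=\beta\big((g_\lambda-m_\lambda)\pi_B\big).$$
By Lemma 2, $x_\lambda$ has the sign of $\mu_\lambda(\pi_A)-\mu_\lambda(\pi_B)$. Let $\tilde\pi$ be the belief proportional to $e^{x_\lambda\theta}\pi_B$. It has index $m_\lambda$ and is better known than $\pi_A$. Let $\nu_A$ and $\tilde\nu$ be the occupation laws of $\pi_A$ and $\tilde\pi$ for $g_\lambda$.

Apply the implicit function theorem to the equations
$$Q\big((g_\lambda-m_\lambda)\pi_A\big)=0,\qquad Q\big(e^{x_\lambda\theta}(g_\lambda-m_\lambda)\pi_B\big)=0.$$
It shows that $m_\lambda$ and $x_\lambda$ are $C^1$, with
$$\frac{dm_\lambda}{d\lambda}=\nu_A(\dot g),\qquad\frac{dx_\lambda}{d\lambda}=\frac{\nu_A(\dot g)-\tilde\nu(\dot g)}{\tilde\nu\big(\theta\,(g_\lambda-m_\lambda)\big)}.$$
The denominator is positive, and the numerator is nonpositive by Proposition 7. Hence $x_0\ge x_1$, which proves the theorem in this case.

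*Step 3: approximation.* We show that, in general, one cannot have
$$\mu^M(\pi_A)>\mu^M(\pi_B)\quad\text{and}\quad\mu^L(\pi_A)<\mu^L(\pi_B).\tag{9}$$
The event $\{\tau>t\}$ depends on $t$ payoffs only. If $w_\tau$ and $w'_\tau$ are computed from two payoff laws at $L^1$ distance $d$, then
$$|w_\tau-w'_\tau|\le d\sum_t t\rho^t\qquad\text{for all }\tau.\tag{10}$$
In particular the functions $w_\tau$ are equicontinuous on $\Theta$.

Suppose that (9) holds. It still holds after we condition both beliefs on a large compact subinterval of $\Theta$, because the integrals in (1) change little, uniformly in $\tau$. On that interval $g^L$, $g^M$ and $q$ are continuous. So (9) still holds after we move the mass of $\pi_A$ to a fine finite grid and take $\pi_B$ proportional to $e^q\pi_A$. The support then has at least two points, since otherwise $\pi_A=\pi_B$.

Finally, keep the values of $g^L$ and $g^M$ on the grid, and replace $f$ by the positive log-concave density $f*\mathcal N(0,\eta)$. Then $f_\theta$ becomes $f_\theta*\mathcal N(\eta\theta,\eta)$, which tends to $f_\theta$ in $L^1$ as $\eta\to0$. By (10), the inequalities (9) hold for small $\eta$. This contradicts Step 2.

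*Step 4: ties.* If $\pi_B$ is a point mass, then $\pi_A=\pi_B$ and there is nothing to prove. Otherwise choose $\theta^*$ with $\pi_B$-mass on both sides of it, and put
$$r_+=e^{-\varepsilon(\theta^*-\theta)^+},\qquad r_-=e^{-\varepsilon(\theta-\theta^*)^+}.$$
The beliefs proportional to $r_\pm\pi_B$ are better known than $\pi_A$, and their indexes tend to those of $\pi_B$ as $\varepsilon\downarrow0$.

For either utility, $h=g-\mu(\pi_B)$ vanishes at some $\theta^\circ\in\Theta$. The function $\pm h\,(r_\pm-r_\pm(\theta^\circ))$ is nonnegative and has a positive $\pi_B$-integral. The definition of $Q$ and inequality (3) make sense for all finite signed measures, and $Q(h\pi_B)=0$. Hence
$$Q(r_+h\pi_B)>0>Q(r_-h\pi_B).$$
So $r_+$ strictly raises both indexes of $\pi_B$, and $r_-$ strictly lowers them. If (2) failed, then $r_-$ with small $\varepsilon$ would produce (9). If the strict version failed, $r_+$ would do so. This proves Theorem 1. □

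## 3 Risk aversion and optimal strategies with many arms

Take $N\ge2$ arms whose qualities are drawn independently from a prior $\pi$, with payoffs as in Section 2. Each decision-maker follows the index strategy for her own utility. Both break ties in favor of the arm pulled most often, and then of the lowest label.

**Proposition 8** *Let $f$ be log-concave and let $M$ be more risk averse than $L$. The following hold almost surely.*

1. *After the same history, either $M$ and $L$ select the same arm, or the arm selected by $L$ has been pulled strictly fewer times than the arm selected by $M$.*
2. *Suppose that, for every $n$, the $n$-th pull of each arm gives the same payoff to both decision-makers. Then at every date, each arm that $M$ has tried has also been tried by $L$. For each $i<N$ such that both try arm $i$, the first uninterrupted spell on that arm is at least as long for $M$ as for $L$.*

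**Proof.** Suppose that $M$ selects $A$ and $L$ selects $B\ne A$, with pull counts $n_A\le n_B$. If $n_A<n_B$, the tie-breaking rule shows that $M$ strictly prefers $A$. By Theorem 1 so does $L$, a contradiction. If $n_A=n_B$, each posterior is better known than the other. Theorem 1, applied in both directions, shows that $M$ and $L$ rank the two arms identically, ties included. This is again a contradiction, and the first assertion follows.

For each decision-maker, let $T_i\le\infty$ be the first $n\ge1$ such that the index of arm $i$ after $n$ pulls is strictly below $\mu(\pi)$. Every posterior is better known than $\pi$, so Theorem 1 gives $T_i^L\le T_i^M$.

While an untried arm remains, the strategy opens arms in the order of their labels, and pulls arm $i$ exactly $T_i$ times before opening arm $i+1$. Arm $i+1$ is therefore first tried at date $T_1+\dots+T_i$, or never if this sum is infinite. The second assertion follows. □

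In particular, the number of arms tried by any given date decreases stochastically with risk aversion, and so does the number ever tried. The one-armed theorem of [2] does not give this, because the value $\mu(\pi)$ of an untried arm also falls, in certainty equivalent, as risk aversion grows.

## 4 The assumptions on beliefs and on payoffs

For Gaussian payoffs, relative log-concavity is exactly the condition on two regular priors under which the comparison survives all samples of equal size.

**Proposition 9** *Let payoffs be $\mathcal N(\theta,1)$ with $\Theta=\mathbb R$. Let the two arms have positive, bounded, continuous prior densities $p_A$ and $p_B$, with all exponential moments finite. The following are equivalent.*

1. *The function $\log(p_B/p_A)$ is concave.*
2. *For every $n\ge1$, all samples of size $n$ from the two arms, and every $M$ more risk averse than $L$, the posteriors satisfy (2).*

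*If the first condition fails, the strict reversal (9) occurs for two decision-makers with constant absolute risk aversion.*

**Proof.** Samples of equal size add an affine function to $q=\log(p_B/p_A)$. So the first condition implies the second by Theorem 1.

Suppose that $q$ is not concave. Then it lies strictly below one of its chords at some point. We can therefore choose real numbers $m$, $x$ and $c^M>c^L>0$ such that $\tilde q=q+x\theta$ satisfies
$$\tilde q(m-c^M)>\tilde q(m)>\tilde q(m-c^L).$$
Take samples with sums $nm$ on arm $A$ and $nm+x$ on arm $B$. The posteriors are proportional to $p\,\mathcal N(m,1/n)$, with $p=p_A$ and $p=e^{x\theta}p_B$ respectively.

For $U(z)=-e^{-cnz}$, completing the square in (1) gives
$$\mu=-C_n\inf_\tau\frac{\int p\,w_\tau\,d\mathcal N(m-c,1/n)}{\int p\,w_\tau\,d\mathcal N(m,1/n)},$$
where $C_n>0$ is the same for both arms. By equicontinuity of the $w_\tau$, the infimum tends as $n\to\infty$ to
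$$\frac{p(m-c)}{p(m)}\,\inf_\tau\frac{w_\tau(m-c)}{w_\tau(m)}.$$
The last factor is at least $1-\rho$ and does not depend on the arm. Hence
$$\frac{\mu(\pi_B)}{\mu(\pi_A)}\longrightarrow\exp\big(\tilde q(m-c)-\tilde q(m)\big).$$
Both indexes are negative. So (9) holds for large $n$, with absolute risk aversions $c^Mn>c^Ln$. □

The one-period comparison does not require $f$ to be log-concave. The following numerical example shows that this assumption cannot simply be dropped from Theorem 1, even for arms with a common prior.

**Proposition 10** *Let $\rho=4/5$. There are a natural exponential family with a smooth positive density, concave utilities with $M$ more risk averse than $L$, and a prior $\pi_A$, such that (9) holds when $\pi_B$ is the posterior of $\pi_A$ after one suitable payoff.*

**Proof.** We begin with a discrete family. Let $\varepsilon>0$ be small, and take
$$(\theta_1,\theta_2,\theta_3,\theta_4)=(4\log\varepsilon,\ 0,\ \log2,\ \log2+\varepsilon),\qquad\pi_A\propto(\varepsilon,12,24,4).$$
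Payoffs and utilities are as follows.

| Payoff | $-2$ | $-1$ | $0$ | $\varepsilon^{-2}$ |
|---|---|---|---|---|
| Probability under $\theta$, up to a common factor | $\varepsilon^3e^{-2\theta}$ | $\varepsilon e^{-\theta}$ | $1$ | $e^{(\theta-\theta_4)/\varepsilon^2}$ |
| $U^L$ | $-163/\varepsilon$ | $-12/\varepsilon$ | $0$ | $4$ |
| $U^M$ | $-163/\varepsilon$ | $-12/\varepsilon$ | $0$ | $2$ |

Extended piecewise linearly, both utilities are concave, and $U^M=\min(U^L,U^L/2)$.

As $\varepsilon\to0$, quality $\theta_1$ pays $-2$, and qualities $\theta_2$ and $\theta_3$ pay $0$, with probability tending to one. Quality $\theta_4$ pays $0$ or $\varepsilon^{-2}$, each with probability tending to $1/2$. Moreover,
$$\big(\varepsilon g(\theta_1),g(\theta_2),g(\theta_3),g(\theta_4)\big)\to(-163,-12,-6,z),$$
with $z=-1$ for $L$ and $z=-2$ for $M$. Let $\pi_B$ be the posterior after the payoff $-1$. It gives mass $O(\varepsilon^2)$ to $\theta_1$ and tends to $(0,12,12,1)/25$.

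For a stopping time $\tau$, let $T\in\{1,2,\dots,\infty\}$ be its value on the all-zero sequence. Put
$$a=\sum_{t<T}(4/5)^t,\qquad b=3\sum_{t<T}(2/5)^t=5\big(1-(2/5)^T\big).$$
By (10), up to errors that vanish uniformly in $\tau$,
$$w_\tau(\theta_1)\ge1,\qquad w_\tau(\theta_2)=w_\tau(\theta_3)=a,\qquad w_\tau(\theta_4)\le b.$$
Equality holds in the limit for the rule that stops only after a payoff $-2$ or after $T$ initial zeros. Since $\theta_1$ is the worst quality and $\theta_4$ the best, this rule maximizes the limiting ratio in (1) for given $T$. Therefore
$$\mu(\pi_A)\to-8+\sup_T\frac{4(z+8)b-163}{36a+4b},\qquad\mu(\pi_B)\to\sup_T\frac{zb-216a}{24a+b}.$$
In the first supremum the numerator is negative, and both numerator and denominator increase with $T$. So it is attained at $T=\infty$, where $a=b=5$. The second ratio increases with $b/a$, which is largest at $T=1$, where it equals $3$. The limits are:

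| | $\mu(\pi_A)$ | $\mu(\pi_B)$ |
|---|---|---|
| $L$ | $-8-23/200$ | $-8-1/9$ |
| $M$ | $-8-43/200$ | $-8-2/9$ |

Since $23/200>1/9$ and $43/200<2/9$, the inequalities (9) hold for small $\varepsilon$.

Fix such an $\varepsilon$, and convolve the base law with $\mathcal N(0,\eta)$. Under $\theta$, this adds $\mathcal N(\eta\theta,\eta)$ noise to the payoff. As $\eta\to0$, the rewards $g(\theta_i)$ and the posterior after the payoff $-1$ converge to those above. By (10), we may compute the $w_\tau$ with $\mathcal N(0,\eta)$ noise instead, at a vanishing cost. Such noise only randomizes the stopping rule, which cannot raise the supremum in (1). Conversely, rounding recovers the discrete payoff with probability tending to one. So the indexes converge, and (9) holds for small $\eta$. □

In this example, after a first payoff near $-1$, the more risk averse decision-maker moves to an untried arm while the less risk averse one stays. Discrete families such as the Poisson and binomial ones are not covered by Theorem 1. We do not know whether Proposition 8 holds for them.

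## References

[1] E. Bayraktar and Y. Wang. Convex order and preservation of convexity for Bayesian posterior updates. arXiv:2609.05065, 2026.

[2] J.-P. Chancelier, M. De Lara, and A. de Palma. Risk aversion in expected intertemporal discounted utilities bandit problems. *Theory and Decision*, 67:433–440, 2009. Cited from the version of June 11, 2007.

[3] Y. S. Chow, H. Robbins, and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

[4] P. A. Diamond and J. E. Stiglitz. Increases in risk and in risk aversion. *Journal of Economic Theory*, 8:337–360, 1974.

[5] E. Ekström and Y. Wang. Bayesian sequential composite hypothesis testing in discrete time. arXiv:2108.10866, 2021.

[6] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41:148–177, 1979.

[7] J. C. Gittins and Y.-G. Wang. The learning component of dynamic allocation indices. *Annals of Statistics*, 20:1625–1636, 1992.

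[8] J. S. Hammond III. Simplifying the choice between uncertain prospects where preference is nonlinear. *Management Science*, 20:1047–1072, 1974.

[9] I. Jewitt. Risk aversion and the choice between risky prospects: the preservation of comparative statics results. *Review of Economic Studies*, 54:73–85, 1987.

[10] S. Karlin. *Total Positivity*, volume 1. Stanford University Press, 1968.

[11] G. Keller, V. Novák, and T. Willems. A note on optimal experimentation under risk aversion. *Journal of Economic Theory*, 179:476–487, 2019.

[12] R. A. Miller. Job matching and occupational choice. *Journal of Political Economy*, 92:1086–1120, 1984.

[13] M. Pease and M. Whitmeyer. Playing it safe: actions attractive to the risk averse. arXiv:2310.17517, version of February 2026.

[14] T. van Huizen and R. Alessie. Risk aversion and job mobility. *Journal of Economic Behavior and Organization*, 164:91–106, 2019.

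[15] W. Whitt. Uniform conditional variability ordering of probability distributions. *Journal of Applied Probability*, 22:619–633, 1985.

[16] Y.-C. Yao. Some results on the Gittins index for a normal reward process. arXiv:math/0702831, 2007.

[17] Y. Yu. Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089, 2011.
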